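\documentclass[11pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{Poisson Approximation for Read-$k$ Families of Rare Events, Uniformly in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A read-$k$ family is a collection of events determined by independent variables, each of which affects at most $k$ events. An event may involve any number of variables, so the dependency graph may be complete. Let $W$ count the events that occur, let $\lambda$ be its mean, and let $p$ and $p_{\min}$ be the largest and smallest probabilities of the events. The first part of this paper shows that the total variation distance between $W$ and the Poisson distribution with mean $\lambda$ is at most $\Var(W)/\lambda-1+43k^{3/2}\sqrt{p\log(e/p)}$. No monotonicity is assumed, and neither the mean nor the dependency degree is restricted. If the mean is bounded, or if any two events share at most one variable, then $\Var(W)/\lambda\to1$ already forces this distance to zero when $kp\log^3(e/p_{\min})\to0$. This range of $k$ is optimal up to the logarithmic factor. The proofs control the error term of the Chen-Stein method by the entropy of the family. The second part shows that, for fixed $k$, $\lambda\ge1$ and $p\to0$, the condition $\Var(W)/\lambda\to1$ is necessary and sufficient for Poisson approximation, both in total variation and in relative entropy. It also implies that the difference between the entropy of $W$ and the Poisson entropy tends to zero.
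\end{abstract}

\section{Introduction}

The number of occurrences among many unlikely events is often close to a Poisson random variable. Let $W=\sum_{\alpha\in I}X_\alpha$ be a finite sum of Bernoulli random variables with means $p_\alpha>0$, and put
\[
\lambda\triangleq\E W,\qquad \sigma^2\triangleq\Var W,\qquad
\theta\triangleq\frac{\sigma^2}{\lambda}-1,\qquad p\triangleq\max_\alpha p_\alpha .
\]
For independent summands, the work of Le Cam \cite{LeCam}, sharpened by Barbour and Hall \cite{BH}, shows that the total variation distance $\dtv(P_W,\Po(\lambda))$ is at most $p$. Rarity of the events is thus enough, however large $\lambda$ may be.

The Chen-Stein method \cite{Chen} carries this uniformity in $\lambda$ over to dependent summands, along two main lines (see \cite{CR}). In the local approach of Arratia, Goldstein and Gordon \cite{AGG}, each $X_\alpha$ has a neighborhood $B_\alpha$ outside of which the summands are independent of it. The error bound contains the term
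\begin{equation}
\frac{1-e^{-\lambda}}{\lambda}\,b_1,\qquad b_1\triangleq\sum_{\alpha}\sum_{\beta\in B_\alpha}p_\alpha p_\beta ,
\label{eq:b1}
\end{equation}
so for $\lambda\ge1$ it is informative only if a typical neighborhood has a small expected count. The coupling approach of Barbour, Holst and Janson \cite{BHJ} allows large neighborhoods, provided that a good coupling can be found. For positively related summands it gives
\begin{equation}
\dtv(P_W,\Po(\lambda))\le(1-e^{-\lambda})(\theta+2p),
\label{eq:BHJ}
\end{equation}
and there is a similar bound for negatively related summands.

On the information-theoretic side, Kontoyiannis, Harremo\"es and Johnson \cite{KHJ} bounded the relative entropy between $P_W$ and $\Po(\lambda)$, and its exact order for independent summands is given in \cite{BCG}. Sason \cite{Sason12,Sason13} turned Chen-Stein bounds into estimates of the entropy of $W$.

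The present work starts from Example~2 of \cite{Sason12}. There the edges of the $n$-dimensional cube are oriented by fair coins, and $W$ counts the vertices of out-degree $j$. For $j$ near $n/2$ the events are still rare, with $p$ of order $n^{-1/2}$. Yet \eqref{eq:b1} is of order $\sqrt n$, and no estimate results. The neighborhoods miss the main feature of this example: every coin affects only two events. Families in which every underlying variable affects at most $k$ events are called read-$k$ families. The published results on general families of this kind that we know of are H\"older-type inequalities and tail bounds \cite{Finner,GLSS,SSV}.

We show that for such families the term \eqref{eq:b1} is not needed, and that \eqref{eq:BHJ} holds, with a larger additive term, without any monotonicity. The contributions are as follows.
\begin{itemize}
\item For every read-$k$ family and every $\lambda$, the total variation distance is at most $\theta+43k^{3/2}\sqrt{p\log(e/p)}$. For bounded $\lambda$, the additive term can be replaced by $\sqrt{kp}$ times a power of $\log(e/\min_\alpha p_\alpha)$ (Theorem~\ref{thm:general}).
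\item If any two events share at most one variable, which can always be arranged when $k=2$, then the distance is at most $2\theta$ plus a term of order $kp$, up to logarithmic factors of the same kind. This holds for every $\lambda$, and the order $kp$ cannot be improved (Theorem~\ref{thm:linear} and Example~\ref{ex:sharp}).
\item When $\sigma^2\ge\lambda/2$, the error in approximating the entropy is bounded in terms of $k$ and the total variation distance alone. For fixed $k$, $\lambda\ge1$ and $p\to0$, the condition $\theta\to0$ is necessary and sufficient for Poisson approximation in total variation and in relative entropy (Theorem~\ref{thm:entropy} and Corollary~\ref{cor:iff}).
\end{itemize}

In \cite{Sason12} the Chen-Stein method is used to bound an entropy. Here entropy is used to bound the error of the Chen-Stein method. When the underlying variables are revealed one at a time, the total information that they give about the events is at most the entropy of the family, and this entropy is small for rare events. We deduce that the events are almost positively related.

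Section~\ref{sec:tv} treats the total variation distance, and Section~\ref{sec:ent} treats the entropy, the relative entropy and the converse. Each section reviews the known results that it needs, states and illustrates the new bounds, and ends with the proofs. Logarithms are natural, $h$ is the binary entropy function, and $Z\sim\Po(\lambda)$. The letter $C$ denotes positive absolute constants that may change from line to line.

\section{Upper Bounds on the Total Variation Distance}
\label{sec:tv}

\subsection{Review of Known Results Used in Section~\ref{sec:tv}}

\begin{definition}
Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates, with values in arbitrary measurable spaces and joint law $\mu$. Random variables $\{V_\alpha\}_{\alpha\in I}$ form a \emph{read-$k$ family} if each $V_\alpha$ is a function of $\xi_{S_\alpha}=(\xi_t)_{t\in S_\alpha}$, and each of the sets
$R_t\triangleq\{\alpha:t\in S_\alpha\}$
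has at most $k$ elements. The family is \emph{linear} if $|S_\alpha\cap S_\beta|\le1$ whenever $\alpha\ne\beta$.
\end{definition}

A read-2 family becomes linear when the variables that are read by the same two members are merged into one.

Let $\F_t\triangleq\sigma(\xi_1,\dots,\xi_t)$ and $\Delta_tV\triangleq\E[V|\F_t]-\E[V|\F_{t-1}]$. Then $\Delta_tV=0$ if $V$ does not depend on $\xi_t$, and
\begin{equation}
\Cov(U,V)=\sum_t\E[\Delta_tU\cdot V]=\sum_t\E[\Delta_tU\cdot\Delta_tV].
\label{eq:cov}
\end{equation}

\begin{proposition}
Let $\{V_\alpha\}$ be a read-$k$ family. For square-integrable $V_\alpha$ and $V$,
\begin{equation}
\Var\Bigl(\sum_\alpha V_\alpha\Bigr)\le k\sum_\alpha\Var V_\alpha,\qquad
\sum_\alpha\Var\E[V|\xi_{S_\alpha}]\le k\Var V .
\label{eq:var}
\end{equation}
For non-negative $V_\alpha$, Finner's inequality \cite{Finner} states that
\begin{equation}
\E\prod_\alpha V_\alpha\le\prod_\alpha(\E V_\alpha^k)^{1/k}.
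\label{eq:finner}
\end{equation}
For every probability measure $Q$, Shearer's inequality for relative entropy \cite{CGFS,MT,GLSS} states that
\begin{equation}
\sum_\alpha D(Q_{S_\alpha}\|\mu_{S_\alpha})\le kD(Q\|\mu).
\label{eq:shearer}
\end{equation}
In particular, $\sum_\alpha I(\xi_{S_\alpha};Y)\le kH(Y)$ for every finite-valued function $Y$ of $\xi$.
\end{proposition}

The first inequality in \eqref{eq:var} follows from \eqref{eq:cov} and the Cauchy-Schwarz inequality, and the second is its dual.

Write $Pz$ for the mean of a function $z$ under a probability mass function $P$. The inequality
\begin{equation}
(\sqrt a-1)^2\le a\log a-a+1,\qquad a\ge0,
\label{eq:elem}
\end{equation}
gives $\sum(\sqrt{P'}-\sqrt P)^2\le D(P'\|P)$. By Cauchy-Schwarz,
\begin{equation}
(P'z-Pz)^2\le2\,(P'z^2+Pz^2)\,D(P'\|P).
\label{eq:hell}
\end{equation}
Since the geometric law maximizes entropy, a non-negative integer-valued variable with mean at most $x$ has entropy at most $x\bigl(1+\log(1+1/x)\bigr)$.

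We use the martingale John-Nirenberg inequality \cite{Garsia} in the following form. If a martingale $(\Gamma_t)_{t\le m}$ starts at zero, its increments are bounded by $b$, and the conditional variance of $\Gamma_m$ at every time is at most $b^2$, then
\begin{equation}
\E\exp\bigl(|\Gamma_m|/(Cb)\bigr)\le2.
\label{eq:JN}
\end{equation}

Finally, for every set $A$ of non-negative integers, the Stein equation $\lambda f(j+1)-jf(j)=1_A(j)-\pr(Z\in A)$ has a solution that satisfies (see \cite{BE,CR})
\begin{equation}
|f(j)|\le\min\Bigl\{1,\frac{1.4}{\sqrt\lambda}\Bigr\},\qquad
|f(j+1)-f(j)|\le\frac{1-e^{-\lambda}}{\lambda},\qquad j\ge1.
\label{eq:factors}
\end{equation}

\subsection{New Bounds on the Total Variation Distance}

From now on, $X=\{X_\alpha\}_{\alpha\in I}$ is a read-$k$ family of Bernoulli random variables. We keep the notation of the introduction, and set
\[
p_{\min}\triangleq\min_\alpha p_\alpha,\qquad L\triangleq\log\frac ep,\qquad L_0\triangleq\log\frac e{p_{\min}} .
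\]

\begin{theorem}
\label{thm:general}
Every read-$k$ family satisfies
\begin{equation}
\dtv(P_W,\Po(\lambda))\le(1-e^{-\lambda})\Bigl(\theta+43\,k^{3/2}\sqrt{pL}\Bigr)
\label{eq:main}
\end{equation}
and also
\begin{equation}
\dtv(P_W,\Po(\lambda))\le(1-e^{-\lambda})\Bigl(\theta+C(1+\lambda)^{3/4}\sqrt{kpL_0^3}\Bigr).
\label{eq:main2}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:linear}
Every linear read-$k$ family satisfies
\begin{equation}
\dtv(P_W,\Po(\lambda))\le(1-e^{-\lambda})\bigl(2\theta+C\,kp\,L_0\min\{k,L_0\}\bigr).
\label{eq:linear}
\end{equation}
In particular, the distance is at most $(1-e^{-\lambda})(2\theta+CpL_0)$ for every read-2 family.
\end{theorem}

For equal probabilities and $k=2$, the term $b_1/\lambda=p\,|B_\alpha|$ is thus replaced by $Cp\log(e/p)$. The size of the neighborhood of an event gives way to the information content of the event. Over finite alphabets, even the variance need not be computed.

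\begin{corollary}
\label{cor:atoms}
Suppose that the family is linear, and that each $\xi_t$ with $|R_t|\ge2$ takes finitely many values, each with probability at least $\pi_0>0$. Then $\theta\le4kpL/\pi_0$, and
\[
\dtv(P_W,\Po(\lambda))\le C\,kp\,L_0\Bigl(\min\{k,L_0\}+\frac1{\pi_0}\Bigr).
\]
\end{corollary}

\begin{remark}
The constants are not optimized, and the gain over \cite{AGG} is asymptotic. For families that are not linear and have an unbounded mean, we do not know the best dependence of the additive term on $k$ and $p$.
\end{remark}

\subsection{Applications of the New Bounds}

\begin{example}[arbitrary vertex properties of a random graph]
In the random graph $G(n,\frac12)$, attach to each vertex $\alpha$ any collection $\mathcal A_\alpha$ of vertex sets. Let $X_\alpha$ indicate that the neighborhood of $\alpha$ belongs to $\mathcal A_\alpha$. Any two events share an edge, so the local approach gives $b_1=\lambda^2$. The family is, however, linear and read-2. By Corollary~\ref{cor:atoms},
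\[
\dtv(P_W,\Po(\lambda))\le Cp\log(e/p_{\min})
\]
for every $n$ and every choice of the collections $\mathcal A_\alpha$.
\end{example}

\begin{example}[random orientations]
\label{ex:cube}
Orient the edges of the $n$-dimensional cube, or of any finite simple $n$-regular graph, by fair coins. Let $W$ count the vertices of out-degree $j$, so that $p=2^{-n}\binom nj$. For adjacent vertices (see \cite{AGG,Sason12}),
\[
\E[X_\alpha X_\beta]=2^{2-2n}\binom{n-1}{j}\binom{n-1}{j-1}=\frac{4j(n-j)}{n^2}\,p^2 .
\]
Hence $\theta=-p\,\bigl(1+(n-2j)^2/n\bigr)<0$. Theorem~\ref{thm:linear} gives, for $n\ge2$ and all $j\in\{0,\dots,n\}$,
\begin{equation}
\dtv(P_W,\Po(\lambda))\le Cp\log\frac ep\le\frac{C\log n}{\sqrt n}.
\label{eq:cube}
\end{equation}
For $j=0$ one has $\theta=-p\,(1+\log_2(1/p))$. Since the right-hand side of \eqref{eq:linear} must be non-negative, its logarithmic factor cannot be removed when $k=2$.
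\end{example}

\begin{example}[the dependence on $k$]
\label{ex:sharp}
Let $k\ge3$ and $x\triangleq kp\le1$. A single variable decides which of $k$ events occur. All of them occur with probability $x^2/(k(k-1))$. Exactly one, chosen uniformly, occurs with probability $x-x^2/(k-1)$. Otherwise none occurs. This family is linear, with $p_\alpha=p$, $\lambda=x$ and $\theta=0$. Since $W$ never equals~2,
\[
\dtv(P_W,\Po(\lambda))\ge\frac{x^2e^{-x}}2\ge(1-e^{-\lambda})\,\frac{kp}{2e}.
\]
The additive term in \eqref{eq:linear} is therefore optimal up to logarithmic factors. The example also shows that the variance criterion fails without the condition $kp\to0$, even for $\lambda=1$.
\end{example}

\subsection{Proofs of the New Bounds in Section~\ref{sec:tv}}

For a function $g$ on the non-negative integers, define
\[
\Lambda(g)\triangleq\sum_\alpha\Cov\bigl(X_\alpha,\,g(W-X_\alpha)\bigr).
\]
Call $g$ \emph{admissible} if $g(x)=\frac12(x+\psi(x))$, where $\psi$ is 1-Lipschitz and $|\psi|\le B\triangleq2\sqrt{1+\lambda}$. Such a function is non-decreasing and 1-Lipschitz. For positively related summands $\Lambda(g)\ge0$. The next lemma is the usual derivation of \eqref{eq:BHJ} from this property (compare \cite{BHJ,DLU}), with an error allowed.

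\begin{lemma}
\label{lem:stein}
If $\Lambda(g)\ge-\gamma\lambda$ for every admissible $g$, then
$\dtv(P_W,\Po(\lambda))\le(1-e^{-\lambda})(\theta+2p+2\gamma)$.
\end{lemma}

\begin{IEEEproof}
Let $f$ solve the Stein equation, and put $c=(1-e^{-\lambda})/\lambda$ and $\psi(x)=f(x+1)/c$. Since $1/c\le1+\lambda$, both of the functions $\frac12(x\pm\psi(x))$ are admissible by \eqref{eq:factors}. Hence $|\Lambda(\psi)|\le\Lambda(\mathrm{id})+2\gamma\lambda$, where
\begin{equation}
\Lambda(\mathrm{id})=\sum_{\alpha\ne\beta}\Cov(X_\alpha,X_\beta)=\sigma^2-\lambda+\sum_\alpha p_\alpha^2\le\lambda(\theta+p).
\label{eq:id}
\end{equation}
Moreover,
\[
\E[Wf(W)-\lambda f(W+1)]=c\Lambda(\psi)-\sum_\alpha p_\alpha\E\bigl[f(W+1)-f(W-X_\alpha+1)\bigr],
\]
and the last sum is at most $cp\lambda$ in absolute value.
\end{IEEEproof}

We always have $\theta\ge-1$ and $\dtv(P_W,\Po(\lambda))\le\min\{1,\lambda\}\le2(1-e^{-\lambda})$. Theorems~\ref{thm:general} and~\ref{thm:linear} are therefore trivial if $kp>1/100$, and both proofs assume that $kp\le1/100$.

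\vspace*{0.1cm}
\subsubsection{Proof of Theorem~\ref{thm:general}}
Fix an admissible $g$. For each $\alpha$ we reveal the variables in $S_\alpha$ one at a time, and discard the summands that become too likely. By monotonicity, discarding them can only decrease $g$. Each variable then has a small effect on what remains, and this effect is measured by mutual information.

\emph{Step 1: Cells.}
Partition $I$ into cells whose total probabilities $\lambda_1,\dots,\lambda_r$ lie in $[p,2p)$. To do this, put an index with $p_\alpha=p$ in the first cell, fill the other cells greedily until they reach $p$, and add the leftover indices to the first cell. Then $r\le\lambda/p$.

Let $Y_i$ be the sum of the $X_\alpha$ in cell $i$. Write $Y=(Y_1,\dots,Y_r)$ and $Y_A=\sum_{i\in A}Y_i$. If each cell reads the variables of its members, then $\{Y_i\}$ is a read-$k$ family. Furthermore,
\begin{equation}
H(Y)\le\sum_i\lambda_i\bigl(1+\log(1+1/p)\bigr)\le1.01\,\lambda L.
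\label{eq:HY}
\end{equation}

\emph{Step 2: Discarding likely cells.}
Put $\delta\triangleq8p$, and fix $\alpha$. Let $\E_t$ denote conditional expectation given $(\xi_j:j\in S_\alpha,\,j\le t)$, and let $P_t$ be the corresponding conditional law of $Y$. For each cell $i$ that does not contain $\alpha$, define
\[
q_i(t)\triangleq\E_tY_i,\qquad\tau_i\triangleq\min\{t:q_i(t)>\delta\},
\]
with $\tau_i=\infty$ if there is no such $t$. Let $A_t$ be the set of these cells with $\tau_i>t$, and let
\[
G_t\triangleq\E_t\,g(Y_{A_t}).
\]
The set $A_0$ contains every cell except that of $\alpha$, so $\E g(W-X_\alpha)\le G_0+2p$. Also $W-X_\alpha\ge Y_{A_m}$, and $X_\alpha$ is known at time $m$. Therefore
\[
\Cov\bigl(X_\alpha,g(W-X_\alpha)\bigr)\ge\E[X_\alpha(G_m-G_0)]-2p\,p_\alpha .
\]

Define
\[
M\triangleq\sum_t(G_t-\E_{t-1}G_t),\qquad
J_i\triangleq\sum_t\E_{t-1}\bigl[Y_i1_{\{\tau_i=t\}}\bigr],\qquad
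J\triangleq\sum_iJ_i,\qquad a_\alpha\triangleq\E J .
\]
Since $g$ is 1-Lipschitz, $\E_{t-1}G_t-G_{t-1}\ge-\sum_i\E_{t-1}[Y_i1_{\{\tau_i=t\}}]$. Thus $G_m-G_0\ge M-J$. With the centered variable $\Gamma^{(\alpha)}\triangleq M-J+a_\alpha$, we obtain
\begin{equation}
\Cov\bigl(X_\alpha,g(W-X_\alpha)\bigr)\ge\E\bigl[X_\alpha\Gamma^{(\alpha)}\bigr]-p\,a_\alpha-2p\,p_\alpha .
\label{eq:basic}
\end{equation}

\emph{Step 3: The size of the discarded part.}
Let $Q$ have density $Y_i/\lambda_i$ with respect to $\mu$. Jensen's inequality and \eqref{eq:var} give
\[
D(Q\|\mu)\le\log\frac{\E Y_i^2}{\lambda_i^2}\le\log\Bigl(1+\frac kp\Bigr)\le2L .
\]
The event $\{\tau_i<\infty\}$ is determined by $\xi_{S_\alpha}$. Let $x$ and $y$ be its probabilities under $Q$ and $\mu$. Then
\begin{equation}
\E J_i=\lambda_ix=\E\bigl[q_i(\tau_i)1_{\{\tau_i<\infty\}}\bigr]\ge\delta y ,
\label{eq:hot}
\end{equation}
so $x\ge4y$. By data processing,
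\[
D(Q_{S_\alpha}\|\mu_{S_\alpha})\ge x\log\frac xy-x+y\ge x\Bigl(\log4-\frac34\Bigr)\ge0.6\,x .
\]
Summing over $\alpha$ by \eqref{eq:shearer}, and then over $i$, yields
\begin{equation}
\sum_\alpha a_\alpha\le4k\lambda L .
\label{eq:suma}
\end{equation}

Each term of $J_i$ is known one step in advance. The terms after time $t$ have conditional expected sum
\begin{equation}
\E_t\bigl[Y_i1_{\{t<\tau_i<\infty\}}\bigr]\le q_i(t)1_{\{\tau_i>t\}}\le\delta .
\label{eq:potential}
\end{equation}
Expanding the square therefore gives $\E J_i^2\le2\delta\,\E J_i$. Each $J_i$ depends only on variables that cell $i$ reads, so by \eqref{eq:var}
\begin{equation}
\Var J\le2k\delta a_\alpha .
\label{eq:varJ}
\end{equation}

\emph{Step 4: The increments of $G$.}
Fix $t$ and a realization of the revealed variables, so that $A_t$ and $A_{t-1}$ are fixed sets. Let $R$ be the set of cells that read $\xi_t$. Then $|R|\le k$ and $A_{t-1}\setminus A_t\subseteq R$. The laws $P_t$ and $P_{t-1}$ have the same marginal on the cells outside $R$. Put
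\[
z(y)\triangleq g(y_{A_t})-g(y_{A_t\setminus R}),\qquad n_t\triangleq|A_{t-1}\setminus A_t|\le k .
\]
Then $0\le z(y)\le y_{A_t\cap R}$, and
\begin{equation}
G_t-G_{t-1}=(P_tz-P_{t-1}z)-P_{t-1}\bigl[g(y_{A_{t-1}})-g(y_{A_t})\bigr],
\label{eq:incr}
\end{equation}
where the subtracted term lies in $[0,\delta n_t]$.

Under both $P_t$ and $P_{t-1}$, the variable $y_{A_t\cap R}$ is a sum of a read-$k$ family of Bernoulli variables, with mean at most $k\delta$. By \eqref{eq:var}, its second moment is at most $k^2\delta(1+\delta)$. Hence \eqref{eq:hell} gives
\[
(G_t-G_{t-1})^2\le8k^2\delta(1+\delta)\,D(P_t\|P_{t-1})+2k\delta^2n_t .
\]
The chain rule gives $\sum_t\E D(P_t\|P_{t-1})=I(\xi_{S_\alpha};Y)$, and \eqref{eq:hot} gives $\delta\sum_t\E n_t\le a_\alpha$. It follows that
\begin{equation}
\E M^2\le8k^2\delta(1+\delta)\,I(\xi_{S_\alpha};Y)+2k\delta a_\alpha .
\label{eq:varM}
\end{equation}

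\emph{Step 5: Proof of \eqref{eq:main}.}
Use \eqref{eq:shearer}, \eqref{eq:HY} and \eqref{eq:suma}, together with $\delta\le0.08$. The sum over $\alpha$ of \eqref{eq:varM} is at most $136k^3p\lambda L$, and that of \eqref{eq:varJ} is at most $64k^2p\lambda L$. By Cauchy-Schwarz,
\[
\sum_\alpha\bigl|\E[X_\alpha\Gamma^{(\alpha)}]\bigr|\le\sqrt\lambda\,\Bigl(\sum_\alpha\E(\Gamma^{(\alpha)})^2\Bigr)^{1/2}\le19.7\,\lambda k^{3/2}\sqrt{pL}.
\]
The other terms of \eqref{eq:basic} add up to at most $\lambda(4kpL+2p)\le1.1\,\lambda k\sqrt{pL}$, since $p\le1/100$. Lemma~\ref{lem:stein} applies with $\gamma=21k^{3/2}\sqrt{pL}$, which proves \eqref{eq:main}.

\emph{Step 6: Proof of \eqref{eq:main2}.}
Fix a time $s$, and consider $t>s$. In \eqref{eq:incr} write $z=\frac12(y_{A_t\cap R}+z_\psi)$, where $z_\psi=\psi(y_{A_t})-\psi(y_{A_t\setminus R})$. Then
\[
(G_t-G_{t-1})^2\le C\Bigl[(P_tz_\psi-P_{t-1}z_\psi)^2+k\sum_{i\in A_t}\bigl(q_i(t)-q_i(t-1)\bigr)^2+k\delta^2n_t\Bigr].
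\]
We sum each of the three terms over $t>s$ and apply $\E_s$.

For the first term, note that $z_\psi^2\le2By_{A_t\cap R}$, and that $z_\psi$ involves only cells in $A_s$. Apply \eqref{eq:hell} to the marginals on $A_s$. By the chain rule, the expected sum is at most $8Bk\delta$ times the entropy of $(Y_i)_{i\in A_s}$ under $P_s$. These cells have conditional means at most $\delta$, so this entropy is at most $C\lambda L$.

For the second term, let $\Psi(x)=x^2$ on $[0,\delta]$, continued by its tangent for $x>\delta$. The quantity
\[
\Psi(q_i(t))-\Psi(q_i(t-1))-\Psi'(q_i(t-1))\bigl(q_i(t)-q_i(t-1)\bigr)
\]
is non-negative, and it equals $(q_i(t)-q_i(t-1))^2$ when $i\in A_t$. For $i\in A_s$, its expected sum is at most $\E_s\Psi(q_i(m))\le2\delta q_i(s)\le2\delta^2$. The second term thus contributes at most $2k\delta^2r$. The third contributes at most $k\delta^2r$.

The argument for \eqref{eq:varJ} also bounds the conditional variance of $J$ at time $s$ by $2k\delta^2r$. Since $r\delta\le8\lambda$, the conditional variance of $\Gamma^{(\alpha)}$ at every time is at most
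\[
b^2\triangleq Ckp(1+\lambda)^{3/2}L .
\]
By \eqref{eq:incr} and \eqref{eq:potential}, the martingale $\E_t\Gamma^{(\alpha)}$ has increments of order at most $k\delta$. They are bounded by $b$ once the constant in $b$ is large enough. Jensen's inequality and \eqref{eq:JN} now give
\[
\E\bigl[\,|\Gamma^{(\alpha)}|\;\big|\;X_\alpha=1\bigr]\le Cb\log(2/p_\alpha)\le CbL_0 .
\]
By \eqref{eq:basic} and \eqref{eq:suma}, Lemma~\ref{lem:stein} applies with $\gamma=CbL_0+4kpL+2p$. This proves \eqref{eq:main2}.

\vspace*{0.1cm}
\subsubsection{Proof of Theorem~\ref{thm:linear}}
The improved rate comes from the fact that, in a linear family, almost all the information that $\xi_t$ gives about $X$ concerns the events that read $\xi_t$.

\emph{Step 1: Notation and pair correlations.}
Fix $t$, and write $R=R_t$ and $X_R=(X_\alpha)_{\alpha\in R}$. In this proof, sums over $\alpha$ and $\beta$ at a given $t$ range over $R$. Suppressing $t$ from the notation, put
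\[
q_\alpha\triangleq\E[X_\alpha|\F_{t-1}],\quad q'_\alpha\triangleq\E[X_\alpha|\F_t],\quad u_\alpha\triangleq q'_\alpha-q_\alpha,\quad e_\alpha\triangleq\bigl(\sqrt{q'_\alpha}-\sqrt{q_\alpha}\bigr)^2,
\]
\[
s\triangleq\sum_\beta q_\beta,\quad s_\alpha\triangleq\sum_{\beta\ne\alpha}q_\beta,\quad s'_\alpha\triangleq\sum_{\beta\ne\alpha}q'_\beta,\quad\omega\triangleq\sum_{\alpha\ne\beta}e_\alpha q_\beta .
\]
The sets $S_\alpha\setminus\{t\}$, $\alpha\in R$, are disjoint. This has two consequences.
\begin{itemize}
\item[(a)] Given $\F_t$, the variables $X_\alpha$, $\alpha\in R$, are independent.
\item[(b)] For each $\alpha\in R$, the pair $(q_\alpha,q'_\alpha)$ and the variables $q_\beta$, $\beta\in R\setminus\{\alpha\}$, are mutually independent.
\end{itemize}
By \eqref{eq:elem} and telescoping, $\sum_t\E e_\alpha\le p_\alpha\log(1/p_\alpha)$. Also $\sum_t\E u_\alpha^2\le p_\alpha$. Using (b) and $s\le2+\sum_{\gamma\ne\alpha,\beta}q_\gamma$, we get
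\begin{equation}
\sum_t\E\omega\le kp\lambda L_0,\qquad
\sum_t\E[(1+s)^2\omega]\le Ckp\lambda L_0,\qquad
\sum_t\E\Bigl[(1+s)\sum_\alpha u_\alpha^2s_\alpha\Bigr]\le Ckp\lambda .
\label{eq:budget}
\end{equation}

For $a,b\ge0$,
\begin{equation}
a+b\le8\bigl[(\sqrt a-1)^2+(\sqrt b-1)^2\bigr]\qquad\text{if }\max\{a,b\}>4 .
\label{eq:ab}
\end{equation}
Also $|a-1|\le3|\sqrt a-1|$ if $a\le4$. In either case, $(a-1)(b-1)\ge-8[(\sqrt a-1)^2+(\sqrt b-1)^2]$. Take $a=q'_\alpha/q_\alpha$ and $b=q'_\beta/q_\beta$. Here and below we set $0/0=1$, noting that $q_\alpha=0$ implies $q'_\alpha=0$ almost surely. We obtain $|u_\alpha u_\beta|\le u_\alpha u_\beta+16(e_\alpha q_\beta+e_\beta q_\alpha)$. By \eqref{eq:cov}, \eqref{eq:id} and \eqref{eq:budget},
\begin{equation}
\sum_t\sum_{\alpha\ne\beta}\E|u_\alpha u_\beta|\le\lambda(\theta+33kpL_0).
\label{eq:pairs}
\end{equation}
In particular, $\Theta\triangleq\theta+34kpL_0\ge p$.

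\emph{Step 2: The excess information is small.}
Define
\[
x_t\triangleq I(\xi_t;X\,|\,X_R,\F_{t-1}),\qquad
c_t\triangleq\sum_\alpha H(X_\alpha|\F_{t-1})-H(X_R|\F_{t-1}).
\]
By the chain rule and (a),
\[
I(\xi_t;X|\F_{t-1})=x_t+\sum_\alpha I(\xi_t;X_\alpha|\F_{t-1})-c_t .
\]
Summing over $t$ gives $H(X)=\sum_tx_t+\sum_{\alpha\in I}H(X_\alpha)-\sum_tc_t$. Since entropy is subadditive,
\begin{equation}
\sum_tx_t\le\sum_tc_t\le\sum_t\sum_\alpha I(X_\alpha;X_{R\setminus\{\alpha\}}|\F_{t-1}).
\label{eq:excess}
\end{equation}

The last mutual information equals $\E h(q_\alpha)-\E h(\hat q_\alpha)$, where by (a)
\[
\hat q_\alpha\triangleq\E[X_\alpha|X_{R\setminus\{\alpha\}},\F_{t-1}]=\E[q'_\alpha|X_{R\setminus\{\alpha\}},\F_{t-1}].
\]
Given $\F_{t-1}$, the sign of $\hat q_\alpha-q_\alpha$ is a function of $X_{R\setminus\{\alpha\}}$. Let $F$ be its multilinear extension, whose partial derivatives are bounded by~2. By (a), and since $\E[u_\alpha|\F_{t-1}]=0$,
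\[
\E|\hat q_\alpha-q_\alpha|=\E\bigl[u_\alpha(F(q')-F(q))\bigr]\le2\sum_{\beta\ne\alpha}\E|u_\alpha u_\beta| .
\]

Put $\varepsilon=p\,p_{\min}/2$, and write $-h=\Phi_1+\Phi_2$. Here $\Phi_1$ agrees with $-h$ on $[\varepsilon,1-\varepsilon]$ and is continued by its tangents. Then $\Phi_1$ is $2L_0$-Lipschitz, and $\Phi_2$ is convex with $0\le\Phi_2\le-\log(1-\varepsilon)\le2\varepsilon$. By Jensen's inequality,
\[
\E h(q_\alpha)-\E h(\hat q_\alpha)\le2L_0\,\E|\hat q_\alpha-q_\alpha|+\E\Phi_2(q'_\alpha)-\E\Phi_2(q_\alpha).
\]
For each $\alpha$, the terms with $\Phi_2$ telescope in $t$ to at most $2\varepsilon$, and $2\varepsilon|I|\le p\lambda$. From \eqref{eq:pairs} and \eqref{eq:excess} we conclude that
\begin{equation}
\sum_tx_t\le5\lambda L_0\Theta .
\label{eq:xt}
\end{equation}

\emph{Step 3: A lower bound on $\Lambda(g)$.}
Let $g$ be admissible. Put $N_t\triangleq\sum_{\beta\in R_t}X_\beta$ and $\zeta_\alpha\triangleq g(W-X_\alpha)-g(W-N_t)$, so that $0\le\zeta_\alpha\le N_t-X_\alpha$.

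For $y\in\{0,1\}^R$, let $|y|_\alpha=\sum_{\beta\ne\alpha}y_\beta$. Let $z_\alpha(y)$ be the conditional mean of $\zeta_\alpha$ given $X_R=y$ and $\F_{t-1}$. Let $z'_\alpha(y)$ be its conditional mean given $X_R=y$ and $\F_t$. Both are set to zero on patterns of conditional probability zero, and both lie in $[0,|y|_\alpha]$. Extend $z_\alpha$ and $z'_\alpha$ multilinearly to $[0,1]^R$.

By (a), $\E[\zeta_\alpha|\F_t]=z'_\alpha(q')$. The variable $W-N_t$ does not depend on $\xi_t$, and $z_\alpha(q)$ is $\F_{t-1}$-measurable. Hence \eqref{eq:cov} gives
\[
\Lambda(g)=\sum_t\sum_\alpha\E V_\alpha,\qquad V_\alpha\triangleq u_\alpha\bigl(z'_\alpha(q')-z_\alpha(q)\bigr).
\]
Call $\alpha$ \emph{regular} if $q'_\alpha\le4q_\alpha$ and $s'_\alpha\le4s_\alpha$.

Suppose that $\alpha$ is not regular. We have $0\le z'_\alpha(q')\le s'_\alpha$ and $0\le z_\alpha(q)\le s_\alpha$. The triangle inequality gives $(\sqrt{s'_\alpha}-\sqrt{s_\alpha})^2\le\sum_{\beta\ne\alpha}e_\beta$. By \eqref{eq:ab},
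\[
V_\alpha\ge-q'_\alpha s_\alpha-q_\alpha s'_\alpha\ge-8\Bigl(e_\alpha s_\alpha+q_\alpha\sum_{\beta\ne\alpha}e_\beta\Bigr).
\]
These indices contribute at least $-16\omega$ in total.

Suppose now that $\alpha$ is regular. Then
\begin{equation}
u_\alpha^2\le9q_\alpha e_\alpha,\qquad\Bigl(\sum_{\beta\ne\alpha}|u_\beta|\Bigr)^2\le9s_\alpha\sum_{\beta\ne\alpha}e_\beta .
\label{eq:regular}
\end{equation}
On the segment from $q$ to $q'$ we have $|\partial_\alpha z_\alpha|\le4s_\alpha$, and $|\partial_\beta z_\alpha|\le1+4s$ for $\beta\ne\alpha$. By \eqref{eq:regular} and the arithmetic-geometric mean inequality,
\[
\sum_{\alpha\text{ regular}}|u_\alpha|\,|z_\alpha(q')-z_\alpha(q)|\le C(1+s)\,\omega .
\]

It remains to compare $z'_\alpha(q')$ with $z_\alpha(q')$. Let $K(y)$ be the relative entropy of the law of $X$ given $(X_R=y,\F_t)$ with respect to its law given $(X_R=y,\F_{t-1})$. Put $K=\E[K(X_R)|\F_t]$, so that $\E K=x_t$. Pinsker's inequality gives $|z'_\alpha(y)-z_\alpha(y)|\le|y|_\alpha\sqrt{K(y)/2}$. By Cauchy-Schwarz and (a), a regular $\alpha$ satisfies
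\[
\bigl(z'_\alpha(q')-z_\alpha(q')\bigr)^2\le\tfrac12\bigl(s'_\alpha+s'^{\,2}_\alpha\bigr)K\le8s_\alpha(1+s)K .
\]
The remaining contribution is therefore at most $\sqrt{8K}\,\Omega$ in absolute value, where
\[
\Omega\triangleq\sqrt{1+s}\sum_{\alpha\text{ regular}}|u_\alpha|\sqrt{s_\alpha}.
\]
Cauchy-Schwarz gives two bounds: $\Omega^2\le9s(1+s)\omega$ by \eqref{eq:regular}, and $\Omega^2\le k(1+s)\sum_\alpha u_\alpha^2s_\alpha$. With $\kappa\triangleq\min\{k,L_0\}$, it follows from \eqref{eq:budget} that $\sum_t\E\Omega^2\le Ckp\lambda\kappa$.

Collecting the three contributions and using \eqref{eq:xt},
\[
-\frac{\Lambda(g)}\lambda\le CkpL_0+C\sqrt{kp\kappa L_0\Theta}\le\frac\Theta2+Ckp\kappa L_0 .
\]
Lemma~\ref{lem:stein} now yields \eqref{eq:linear}.

\vspace*{0.1cm}
\subsubsection{Proof of Corollary~\ref{cor:atoms}}
Put $v_{\alpha,t}=\Var\E[X_\alpha|\xi_t]$. If $\alpha$ and $\beta$ share $\xi_t$, then they are independent given $\xi_t$, so $\Cov(X_\alpha,X_\beta)\le\frac12(v_{\alpha,t}+v_{\beta,t})$.

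Let $\nu$ be the law of $\xi$ given $X_\alpha=1$. For a shared variable $\xi_t$, the density $w$ of $\nu_t$ with respect to $\mu_t$ is at most $1/\pi_0$. By \eqref{eq:elem},
\[
v_{\alpha,t}=p_\alpha^2\,\E(w-1)^2\le\frac{4p_\alpha^2}{\pi_0}\,D(\nu_t\|\mu_t).
\]
Applying \eqref{eq:shearer} to singletons gives $\sum_tD(\nu_t\|\mu_t)\le\log(1/p_\alpha)$. Hence
\[
\sigma^2-\lambda\le\frac{4k}{\pi_0}\sum_\alpha p_\alpha^2\log\frac e{p_\alpha}\le\frac{4k\lambda pL}{\pi_0},
\]
because $x\log(e/x)$ increases on $(0,1]$. Theorem~\ref{thm:linear} gives the stated bound.

\section{Bounds on the Entropy and the Relative Entropy, and a Converse}
\label{sec:ent}

Closeness in total variation does not by itself control the entropy when $\lambda$ is large. Moving a mass $d$ of the Poisson distribution to a single point lowers its entropy by about $\frac d2\log\lambda$. Accordingly, the bound of \cite[Theorem~5]{Sason12} grows with the logarithm of the number of summands. This section shows that a read-$k$ sum with $\sigma^2\ge\lambda/2$ cannot concentrate in this way.

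\subsection{Review of Known Results Used in Section~\ref{sec:ent}}

Write $P=P_W$, $\Pi=\Po(\lambda)$ and $d=\dtv(P,\Pi)$. Maximal coupling gives probability mass functions $U,V_1,V_2$ such that
\begin{equation}
P=(1-d)U+dV_1,\qquad\Pi=(1-d)U+dV_2 .
\label{eq:coupling}
\end{equation}
As in \cite{Sason13}, this implies that
\begin{equation}
|H(W)-H(Z)|\le d\,|H(V_1)-H(V_2)|+h(d).
\label{eq:sason}
\end{equation}
An integer-valued variable with variance at most $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ \cite{CT}. The Poisson probabilities satisfy $\Pi(j)\le1/\sqrt\lambda$ \cite{BHJ}.

We also use an inequality of Burkholder \cite{Burkholder}. Consider two Hilbert space valued martingales that start at zero. If each increment of the second has norm at most that of the first, then the $L^4$ norm of the second is at most three times that of the first.

\subsection{New Bounds on the Entropy and the Relative Entropy}

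\begin{theorem}
\label{thm:entropy}
Let $W$ be the sum of a read-$k$ family of Bernoulli random variables with $\sigma^2\ge\lambda/2$, and let $d=\dtv(P_W,\Po(\lambda))$. Then
\begin{equation}
|H(W)-H(Z)|\le C\,d\log\frac{ek}d .
\label{eq:H}
\end{equation}
If in addition $\lambda\ge1$, then
\begin{equation}
D(P_W\|\Po(\lambda))\le2\theta+C\,d\log^2\frac{ek}d
\label{eq:D}
\end{equation}
and
\begin{equation}
d\log^2\frac9d\ge\frac{|\theta|}{k^2}.
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:variance}
The right-hand side of \eqref{eq:main} is non-negative, so $\theta\ge-43k^{3/2}\sqrt{pL}$. The assumption $\sigma^2\ge\lambda/2$ therefore holds automatically when $k^3pL$ is small.
\end{remark}

\begin{corollary}
\label{cor:iff}
Fix $k$, and consider a sequence of read-$k$ families with $p\to0$ and $\lambda\ge1$. The mean may grow at any rate. The following are equivalent:
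\begin{enumerate}
\item $\Var(W)/\E W\to1$;
\item $\dtv(P_W,\Po(\lambda))\to0$;
\item $D(P_W\|\Po(\lambda))\to0$.
\end{enumerate}
When they hold, $H(W)-H(Z)\to0$.
\end{corollary}

\subsection{Application of the New Bounds}

\begin{example}[random orientations, continued]
In Example~\ref{ex:cube} we have $\theta<0$. By Remark~\ref{rem:variance}, $\sigma^2\ge\lambda/2$ for all $j$ once $n$ is large. From \eqref{eq:cube} and \eqref{eq:H},
\[
\max_{0\le j\le n}|H(W)-H(Z)|=O\Bigl(\frac{\log^2n}{\sqrt n}\Bigr).
\]
On the cube $\lambda=\binom nj\ge1$, so by \eqref{eq:D} the relative entropy is $O(n^{-1/2}\log^3n)$, again uniformly in $j$. The Poisson approximation of the entropy in \cite[Example~2]{Sason12} is thus asymptotically valid for every out-degree.
\end{example}

\subsection{Proofs of the New Results in Section~\ref{sec:ent}}

\subsubsection{An Anti-Concentration Lemma}
The proof below begins with a covariance identity of the type used by Chatterjee \cite{Chatterjee}. Its remainder is again bounded by an entropy.

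\begin{lemma}
\label{lem:anti}
If $\lambda\ge1$ and $\sigma^2\ge\lambda/2$, then every finite set $E$ of integers satisfies
\[
\pr(W\in E)\le Ck^{5/2}\bigl(|E|/\sqrt\lambda\bigr)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Assume that $E$ is not empty. For $\ell>0$, choose $f:\mathbb R\to\mathbb R$ with
\[
f'(x)=\max\{0,\,1-\operatorname{dist}(x,E)/\ell\},\qquad|f|\le\ell|E|/2 .
\]
Recall that $N_t=\sum_{\beta\in R_t}X_\beta$, and put
\[
T\triangleq\sum_tN_t\,\Delta_tW,\qquad\zeta_t\triangleq f(W)-f(W-N_t)-N_tf'(W).
\]
Since $W-N_t$ does not depend on $\xi_t$, \eqref{eq:cov} gives $\E T=\sigma^2$ and
\[
\Cov(W,f(W))=\E[Tf'(W)]+\sum_t\E[\Delta_tW\cdot\Delta_t\zeta_t].
\]
As $1_E\le f'\le1$, it follows that
\begin{equation}
\sigma^2\,\pr(W\in E)\le\frac{\sigma\ell|E|}2+\sqrt{\Var T}+\sigma\Bigl(\sum_t\E(\Delta_t\zeta_t)^2\Bigr)^{1/2}.
\label{eq:anti}
\end{equation}

\emph{Step 1: $\Var T\le Ck^3\lambda$.}
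Put $\phi_{\alpha\beta}=\sum_{t\in S_\beta}\Delta_tX_\alpha$, which is a function of $\xi_{S_\alpha}$. Then $T=\sum_{\alpha,\beta}\phi_{\alpha\beta}X_\beta$. Define
\[
\Phi_\alpha\triangleq\sum_\beta\phi_{\alpha\beta}^2,\qquad
T_\alpha\triangleq\sum_\beta\phi_{\alpha\beta}X_\beta,\qquad
T'_\beta\triangleq X_\beta\sum_\alpha\phi_{\alpha\beta}=X_\beta\sum_{t\in S_\beta}\Delta_tW .
\]
Orthogonality gives $\E\Phi_\alpha\le kp_\alpha$ and $\sum_\beta\E T'^{\,2}_\beta\le k\sigma^2\le k^2\lambda$. Burkholder's inequality, applied to the vector $(\phi_{\alpha\beta})_\beta$ and to $\sqrt k(X_\alpha-p_\alpha)$, gives $\|\Phi_\alpha\|_2\le9k\sqrt{p_\alpha}$.

The product $\phi_{\alpha\beta}X_\beta$ depends on $\xi_t$ only if $\alpha$ or $\beta$ lies in $R_t$. Hence
\[
\Delta_tT=\sum_{\alpha\in R_t}\Delta_tT_\alpha+\sum_{\beta\in R_t}\Delta_tT'_\beta-\sum_{\alpha,\beta\in R_t}\Delta_t(\phi_{\alpha\beta}X_\beta).
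\]
Squaring and summing over $t$ yields $\Var T\le3k\sum_\alpha\E T_\alpha^2+6k^3\lambda$.

Let $w_{\beta\alpha}=\E[X_\beta|\xi_{S_\alpha}]-p_\beta$, and split
\[
T_\alpha=\sum_\beta\phi_{\alpha\beta}\bigl(X_\beta-\E[X_\beta|\xi_{S_\alpha}]\bigr)+\sum_\beta\phi_{\alpha\beta}\,p_\beta+\sum_\beta\phi_{\alpha\beta}\,w_{\beta\alpha}.
\]
The first sum has second moment at most $k^2p_\alpha$, by \eqref{eq:var} applied given $\xi_{S_\alpha}$. The second equals $\sum_t\Delta_tX_\alpha\sum_{\beta\in R_t}p_\beta$, so it obeys the same bound.

The square of the third sum is at most $\Phi_\alpha U_\alpha$, where $U_\alpha=\sum_\beta w_{\beta\alpha}^2$. By \eqref{eq:var}, $\sum_\alpha\E U_\alpha\le k\lambda$. For fixed $\alpha$, the variables $w_{\beta\alpha}^2$ form a read-$k$ family with values in $[0,1]$, so $\Var U_\alpha\le k\,\E U_\alpha$. Therefore
\[
\sum_\alpha\E[\Phi_\alpha U_\alpha]\le\sum_\alpha\Bigl(k\,\E U_\alpha+9k\sqrt{p_\alpha k\,\E U_\alpha}\Bigr)\le10k^2\lambda .
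\]
Thus $\sum_\alpha\E T_\alpha^2\le36k^2\lambda$, and Step~1 follows.

\emph{Step 2: $\sum_t\E(\Delta_t\zeta_t)^2\le Ck^5\lambda/\ell^2$.}
Write $\zeta_t=z(N_t,W)$, where $z(n,w)=f(w)-f(w-n)-nf'(w)$ for $n\le k$, and $z(n,w)=0$ for $n>k$. Then $|z|\le z_0\triangleq k^2/(2\ell)$.

We compress $X$ by hashing, in the spirit of Bloom filters \cite{Bloom}. Independently of $\xi$, and for each $w\ge1$, assign the indices in $I$ independently and uniformly to $4kw$ bins. Let $Y$ record $W$, together with the number of occurring events in each bin of the assignment with $w=W$.

For fixed assignments, $Y$ has at most $\binom{4kw+w-1}{w}\le(5ek)^w$ values with $W=w$. Giving each of them the weight $2^{-w-1}(5ek)^{-w}$ shows that
\[
H(Y)\le\log2+\lambda\log(10ek)\le Ck\lambda .
\]

Let $\widetilde N_t$ be the number of occurring events in the bins that contain an element of $R_t$. Condition on $\xi$, with $W=w\ge1$, and on the bins of the elements of $R_t$. Then $\widetilde N_t-N_t$ is binomial with parameters $w-N_t$ and some $\rho\le1/(4w)$.

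The corresponding transition matrix $\mathsf K$ on $\{0,\dots,w\}$ has diagonal entries at least $3/4$. It is therefore within $1/2$ of the identity in the operator norm on $\ell^\infty$, and $\|\mathsf K^{-1}\|\le2$. Define
\[
\widetilde\zeta_t\triangleq\bigl(\mathsf K^{-1}z(\cdot,W)\bigr)(\widetilde N_t),
\]
with $\widetilde\zeta_t=0$ if $W=0$. Then $|\widetilde\zeta_t|\le2z_0$ and $\E[\widetilde\zeta_t|\xi]=\zeta_t$.

For fixed assignments, $\widetilde\zeta_t$ is a function of $Y$. Pinsker's inequality and the chain rule give
\[
\sum_t\E(\Delta_t\widetilde\zeta_t)^2\le8z_0^2\sum_tI(\xi_t;Y|\F_{t-1})=8z_0^2H(Y).
\]
Averaging over the assignments and using Jensen's inequality proves Step~2.

Substituting both steps in \eqref{eq:anti}, and using $\sigma^2\ge\lambda/2$,
\[
\pr(W\in E)\le Ck^{5/2}\Bigl(\frac{\ell|E|}{\sqrt\lambda}+\frac1{\sqrt\lambda}+\frac1\ell\Bigr).
\]
The choice $\ell=(\sqrt\lambda/|E|)^{1/2}$ completes the proof.
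\end{IEEEproof}

\vspace*{0.1cm}
\subsubsection{Proof of Theorem~\ref{thm:entropy}}
In \eqref{eq:coupling} we have $V_1\le P/d$ and $V_2\le\Pi/d$. If $\lambda<1$, then $V_1$ and $V_2$ have means at most $1/d$. Comparison with the geometric law puts their entropies in $[0,\,1+\log(1+1/d)]$, and \eqref{eq:H} follows from \eqref{eq:sason}. Assume from now on that $\lambda\ge1$.

\emph{Proof of \eqref{eq:H}.}
For $x>0$, the set $E_x=\{j:\sqrt\lambda P(j)>x\}$ has at most $\sqrt\lambda P(E_x)/x$ elements. Lemma~\ref{lem:anti} gives $P(E_x)\le Ck^{5/2}(P(E_x)/x)^{1/2}$, that is, $P(E_x)\le Ck^5/x$. Hence $V_1(E_x)\le\min\{1,Ck^5/(xd)\}$. Integrating against $\mathrm dx/x$ over $x\ge1$,
\[
\sum_jV_1(j)\log\bigl(\sqrt\lambda P(j)\bigr)\le C\log\frac{ek}d .
\]
Since $V_1\le P/d$, this gives $H(V_1)\ge\frac12\log\lambda-C\log(ek/d)$. The same bound holds for $V_2$, because $V_2\le1/(d\sqrt\lambda)$.

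By \eqref{eq:var}, both $V_1$ and $V_2$ have variance at most $k\lambda/d$, which bounds their entropies from above. Altogether,
\begin{equation}
\Bigl|H(V_i)-\frac12\log\lambda\Bigr|\le C\log\frac{ek}d,\qquad i=1,2 .
\label{eq:HV}
\end{equation}
Now \eqref{eq:H} follows from \eqref{eq:sason}.

\emph{Proof of \eqref{eq:lower}.}
Put $v_i=\sum_jV_i(j)(j-\lambda)^2/\lambda$, so that $\theta=d\,(v_1-v_2)$. By \eqref{eq:finner}, for every real $s$,
\[
\E e^{s(W-\lambda)}\le\exp\bigl(\lambda(e^{ks}-1-ks)/k\bigr).
\]
Taking $s=\pm1/(k\sqrt\lambda)$ gives $\E\exp\bigl(|W-\lambda|/(k\sqrt\lambda)\bigr)\le2e$. The same expectation under $V_1$ is at most $2e/d$.

The function $\log^2(e+y)$ is concave for $y\ge0$, and $x^2\le\log^2(e+e^{|x|})$. Jensen's inequality therefore gives the first of the bounds
\begin{equation}
v_1\le k^2\log^2\frac9d,\qquad v_2\le\log^2\frac9d .
\label{eq:v}
\end{equation}
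The second follows in the same way, since $Z$ satisfies the above exponential bound with $k=1$. As $v_1,v_2\ge0$, this proves \eqref{eq:lower}.

\emph{Proof of \eqref{eq:D}.}
By convexity, and since $U\le\Pi/(1-d)$,
\[
D(P\|\Pi)\le(1-d)\log\frac1{1-d}+d\,D(V_1\|\Pi)\le d+d\,D(V_1\|\Pi).
\]
The inequalities $j!\le e\,j^{j+1/2}e^{-j}$ for $j\ge1$, and $\log x\le x-1$, give
\[
-\log\Pi(j)\le\frac12\log\lambda+2+\frac{2(j-\lambda)^2}\lambda ,
\]
which also holds for $j=0$. By \eqref{eq:HV}, $D(V_1\|\Pi)\le C\log(ek/d)+2v_1$. Finally $d\,v_1=\theta+d\,v_2$, and \eqref{eq:v} gives \eqref{eq:D}.

\vspace*{0.1cm}
\subsubsection{Proof of Corollary~\ref{cor:iff}}
By Remark~\ref{rem:variance}, Theorem~\ref{thm:entropy} applies to all but finitely many of the families. The first statement implies the second by \eqref{eq:main}, and the second implies the first by \eqref{eq:lower}. Together they imply the third by \eqref{eq:D}. The third implies the second by Pinsker's inequality. The claim about the entropy follows from \eqref{eq:H}.

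\end{document}
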